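\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\CN}{\mathbb{C}\mathcal{N}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\vl}{\boldsymbol{\ell}}
\newcommand{\vz}{\boldsymbol{\zeta}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\bn}{\bar{\nu}}

\begin{document}
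\title{How much secondary data does DoA estimation\\ in $K$-distributed noise need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the approximate maximum likelihood direction finder of Abramovich, Besson and Johnson in $K$-distributed noise of shape $\nu$. Given $T_p$ primary snapshots, we ask how many noise-only snapshots it needs in order to behave as if the noise covariance matrix were known. The critical number is of order $T_p$ for $\nu>1$, $T_p/\log T_p$ for $\nu=1$, $T_p^{2-1/\nu}$ for $1/2<\nu<1$, and $\log T_p$ for $\nu\le1/2$. Tyler's estimator attains these orders, and no consistent estimator based on secondary data improves on them locally uniformly. The limit laws are derived. Hence, besides the known transition at $\nu=1$, where the Fisher information becomes unbounded, there is a second one at $\nu=1/2$. At or below it, even an arbitrary wrong covariance matrix preserves the mean-square rate $T_p^{-1/\nu}$ above a finite signal to noise ratio. Finally, for a class of waveforms that contains Gaussian and constant modulus signals, whitening with the sample covariance matrix of the primary data is asymptotically lossless exactly when the Fisher information is unbounded. Otherwise, with $M$ sensors, it multiplies the mean-square error by $\nu(M+\nu-2)/(M-1)$.
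\end{abstract}

\section{Problem statement}
Adaptive array processors learn the noise covariance matrix from noise-only snapshots, and one has to decide how many of these to collect. For beamforming in Gaussian noise the answer is the rule of Reed, Mallett and Brennan \cite{RMB}, whose leading term was recently shown to be minimax \cite{Cheng}. For direction of arrival (DoA) estimation in Gaussian noise, bounds and estimators using two data sets are given in \cite{Werner06,Werner07}. These are regular problems, in which errors decay at the usual parametric rate.

Abramovich, Besson and Johnson \cite{ABJ} considered instead the primary and secondary data
\begin{equation}\label{model}
\x_t=\va(\phi_0)s_t+\sqrt{\tau_t}\,\n_t\quad(t\le T_p),\qquad
\y_t=\sqrt{\tau'_t}\,\n'_t\quad(t\le T_s).
\end{equation}
Here $\n_t,\n_t'\sim\CN(\mathbf 0,\R)$ have length $M$, the textures $\tau_t,\tau'_t$ are Gamma distributed with shape $\nu$ and scale $\beta$, and all variables are independent. They proved that the Fisher information matrix (FIM) of the signal parameters is unbounded if and only if $\nu\le1$. They also introduced the approximate maximum likelihood (AML) estimator. With a positive definite matrix $\W$ in the role of $\R$, it reads
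\begin{equation}\label{aml}
\hat\phi(\W)\in\arg\min_{\phi\in\Phi}\sum_{t=1}^{T_p}\log t_\W(\x_t,\phi),\qquad
t_\W(\x,\phi)=\min_{s\in\mathbb C}\big\|\W^{-1/2}(\x-\va(\phi)s)\big\|^2 .
\end{equation}
Its derivation assumes $\nu<M$, but \eqref{aml} does not involve $\nu$ and we use it for all $\nu>0$. For $\W=\R$ and $\nu<1$, an argument based on the least noisy snapshot led them to a mean-square error (MSE) of order $T_p^{-1/\nu}$. Estimation of $\R$ was examined by simulation, and appeared to cost less when $\nu<1$.

This observation raises a question. Secondary data determine $\R$ only to within $T_s^{-1/2}$. If this error passed linearly into the DoA, as it does in regular problems, the fast rate would require $T_s$ of order $T_p^{1/\nu}$, far \emph{more} than $T_p$. How large must $T_s$ really be? We prove the following answer.

\begin{center}
\begin{tabular}{c|c|c|c}
shape & MSE with $\R$ known & MSE due to training & critical $T_s$\\ \hline
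$\nu>1$ & $T_p^{-1}$ & $T_s^{-1}$ & $T_p$\\
$\nu=1$ & $(T_p\log T_p)^{-1}$ & $(T_s\log^2T_s)^{-1}$ & $T_p/\log T_p$\\
$1/2<\nu<1$ & $T_p^{-1/\nu}$ & $T_s^{-1/(2\nu-1)}$ & $T_p^{2-1/\nu}$\\
$\nu\le1/2$ & $T_p^{-1/\nu}$ & $e^{-\Theta(T_s)}$ & $\log T_p$
\end{tabular}
\end{center}

The reason is that, for $\nu<1$, the mean of the criterion has a cusp $|\phi-\phi_0|^{2\nu}$, to which a whitening error adds a linear term. A small linear term moves the minimum only if $2\nu>1$. The same analysis shows that, for $\nu\le1$, the primary data can serve as their own training set without asymptotic loss, although they contain the signal.

Work subsequent to \cite{ABJ} has dealt with iterative algorithms \cite{Zhang} and with an added Gaussian component \cite{BAJ16,Gong}. We know of no analysis of the training requirement in the non-regular case. The closest results belong to the statistics of singular models. Poisson limits for locating a singularity go back to \cite[Ch.~6]{IH}, see also \cite{Dachian}, and our limit for known $\R$, which is only a tool here, is of that type. For Poisson observations with a misspecified signal level, it is known that a jump can still be located consistently whereas a cusp-shaped front cannot, see \cite{CDK} and its references. Proposition \ref{prop:fixed} below is an analogue of this dichotomy. The use of the primary sample covariance together with a non-Gaussian contrast is standard in blind source extraction \cite{KT,KCO}. What we add to that idea is global consistency and the exact comparison with the known-$\R$ estimator, including at rates faster than $T_p^{-1}$.

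Section \ref{sec:general} expands the criterion for an arbitrary whitening matrix. Section \ref{sec:appl} applies the expansion to a fixed matrix, to estimates from secondary data, and to the primary sample covariance. Section \ref{sec:num} gives numerical values and Section \ref{sec:concl} concludes.

\section{The AML criterion with an arbitrary whitening matrix}\label{sec:general}

\subsection{Data model}
Throughout, $M\ge3$ is fixed, $N=M-1$ and $\bn=\min(\nu,1)$. The waveforms $s_t$ are i.i.d., with finite moments of all orders and $\E|s_t|^2>0$. The search interval $\Phi$ is compact and contains $\phi_0$ in its interior. The steering vector is $C^2$ and never zero. Neither $\va'(\phi_0)$ nor any $\va(\phi)$ with $\phi\ne\phi_0$ is a multiple of $\va_0=\va(\phi_0)$. We put
\[
\sigma=(\va_0^H\R^{-1}\va_0)^{1/2}s,\qquad S=\E|\sigma|^2,\qquad
h=d\,(\phi-\phi_0),\qquad d^2=\frac{t_\R(\va'(\phi_0),\phi_0)}{\va_0^H\R^{-1}\va_0},
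\]
so that $S$ is the signal to noise ratio (SNR). We write $\hat h(\W)=d\,(\hat\phi(\W)-\phi_0)$ and $\MSE(\W)=\E\,\hat h(\W)^2$. A random matrix $\hat\W$ is called \emph{lossless} if
\[
\E\big(\hat h(\hat\W)-\hat h(\R)\big)^2=o\big(\MSE(\R)\big).
\]

The function $t_\W$ is invariant under $(\x,\va,\W)\to(\mathbf L\x,\mathbf L\va,\mathbf L\W\mathbf L^H)$. In the proofs we therefore take $\R=\I$ and $\va_0$ along the first axis. The scale of $\W$ is irrelevant, and we normalize
\[
\W=\begin{bmatrix}w_{11}&\vl^H\\ \vl&\Sig\end{bmatrix},\qquad \Tr\Sig=N .
\]
We set $\W_k=\operatorname{diag}(k,\I_N)$, and $\cW$ denotes a compact set of normalized positive definite matrices. Positive constants $c,C$ may depend on the model and on $\cW$, but not on the sample sizes, which are taken large. In this section $T=T_p$.

A snapshot has components $x_\parallel=\sigma+\sqrt\tau\, n_\parallel$ and $\x_\perp=\sqrt\tau\,\n_\perp$. By circularity,
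\[
\z=\x_\perp/x_\parallel=V^{-1/2}\w,\qquad V=|\sigma/\sqrt\tau+n_\parallel|^2,
\]
where $\w\sim\CN(\mathbf 0,\I_N)$ is independent of $V$. For $|h|\le r_0$, the vector $\va(\phi)$ is proportional to $(1,\vb(h))$, with $\vb(h)=h\vv+O(h^2)$ and $\|\vv\|=1$. We take $r_0\le1$ so small that $\vb$ is $2$-Lipschitz and $\|\vb(h)\|\ge|h|/2$.

With $\mathbf B^H=[-\vb\ \ \I_N]$ one has $t_\W(\x,\phi)=\x^H\mathbf B(\mathbf B^H\W\mathbf B)^{-1}\mathbf B^H\x$. Moreover $\mathbf B^H\W\mathbf B=\Sig-\Del$, where $\Del=\vb\vl^H+\vl\vb^H-w_{11}\vb\vb^H$. Hence the function
\[
m_{\W,h}(\x)=\log\frac{t_\W(\x,\phi)}{t_\W(\x,\phi_0)}
\]
splits, for $|h|\le r_0$, as $m_{\W,h}=q+\rho$ with
\begin{equation}\label{split}
q=\log\frac{(\z-\vb)^H\Sig^{-1}(\z-\vb)}{\z^H\Sig^{-1}\z},\qquad
\rho=\log\frac{(\z-\vb)^H(\Sig-\Del)^{-1}(\z-\vb)}{(\z-\vb)^H\Sig^{-1}(\z-\vb)} .
\end{equation}
The singularity lies in $q$, while $|\rho|\le C\|\Del\|\le C(\|\vl\|+|h|)|h|$ for every $\z$.

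Let us now introduce the scales of the problem. Put
\[
J=\frac{\E|\sigma|^{2\nu}}{\beta^\nu\Gamma(\nu+1)}\ \ (\nu\le1),\qquad
J=\frac{S}{\beta(\nu-1)}\ \ (\nu>1),\qquad
\kappa=\frac{\pi\,\Gamma(N)}{\sin(\pi\nu)\Gamma(N+\nu)}\ \ (\nu<1),
\]
\[
\omega(r)=\begin{cases}\kappa Jr^{2\nu}\\ Jr^2\log(e+r^{-2})/N\\ Jr^2/N\end{cases}
\qquad
r_p=\begin{cases}(JT_p)^{-1/(2\nu)}&\quad\nu<1\\ (JT_p\log T_p)^{-1/2}&\quad\nu=1\\ (JT_p)^{-1/2}&\quad\nu>1.\end{cases}
\]
Then $T\omega(r_p)$ tends to $\kappa$ if $\nu<1$ and to $1/N$ otherwise. For each $\theta<2\bn$,
\begin{equation}\label{potter}
c_\theta\, x^\theta\omega(r)\le\omega(xr)\le x^2\omega(r)\qquad(x\ge1,\ r>0).
\end{equation}

The probability $\Pr[\tau<u]$ is bounded by $u^\nu/(\beta^\nu\Gamma(\nu+1))$, and is equivalent to it as $u\to0$. Since $n_\parallel$ has a Gaussian tail, dominated convergence gives, for $\nu\le1$,
\begin{equation}\label{tails}
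\Pr[V>y]\sim Jy^{-\nu}\ \ (y\to\infty),\qquad
\Pr[\|\z\|\le r]\sim J\frac{\Gamma(N-\nu)}{\Gamma(N)}r^{2\nu}\ \ (r\to0).
\end{equation}
For $\nu>1$ we have $\E V=1+J$ and $\E\|\z\|^{-2}=(1+J)/(N-1)$. Integrating the tails when $\nu\le1$, and using these moments when $\nu>1$, we obtain
\begin{align}
\E\min(1,r^2V)+\E\min(1,r^2/\|\z\|^2)&\le C\omega(r),\label{second}\\
\E\min(1,r^4/\|\z\|^4)&=o(\omega(r))\quad\text{as }r\to0,\text{ if }\nu\ge1.\label{fourth}
\end{align}

\subsection{Mean of the criterion}
Let $D_\W(h)=\E\, m_{\W,h}$. For positive variables with integrable logarithms,
\begin{equation}\label{frullani}
\E\log X-\E\log Y=\int_0^\infty(\E e^{-tY}-\E e^{-tX})\,\frac{dt}t .
\end{equation}
For a positive definite $\mathbf G$ and a fixed vector $\mathbf m$ this yields
\begin{equation}\label{gG}
\E\log\frac{(\w-\mathbf m)^H\mathbf G(\w-\mathbf m)}{\w^H\mathbf G\w}
=\int_0^\infty\frac{1-\exp\{-t\,\mathbf m^H\mathbf G(\I+t\mathbf G)^{-1}\mathbf m\}}{\det(\I+t\mathbf G)}\,\frac{dt}t .
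\end{equation}
When $\mathbf G=\I$ the integral equals $g(\|\mathbf m\|^2)$, where
\[
g(y)=\int_0^1(1-e^{-yp})(1-p)^{N-1}\frac{dp}p
\]
is increasing, concave and unbounded. In particular, if $\psi$ is the angle between the complex lines spanned by $\va(\phi)$ and $\va_0$, conditioning on $(\sigma,\tau)$ gives
\begin{equation}\label{DI}
D_\I(h)=\E\, g(|\sigma|^2\sin^2\psi/\tau)>0\qquad(h\ne0).
\end{equation}

Put $\Lambda(r)=\E g(r^2V)=\int_0^\infty g'(y)\Pr[r^2V>y]\,dy$. We have $g'(0)=1/N$ and $g'(y)\le\min(1/N,1/y)$. For $\nu<1$ we also have $\int_0^\infty g'(y)y^{-\nu}dy=\Gamma(1-\nu)B(\nu,N)=\kappa$. From \eqref{tails} and the value of $\E V$ it follows that, as $r\to0$,
\begin{equation}\label{Lambda}
\Lambda(r)\sim\omega(r)\ \ (\nu\le1),\qquad \Lambda(r)\sim(1+J)r^2/N\ \ (\nu>1).
\end{equation}

The effect of a whitening error is described by the \emph{slope}
\[
\vartheta_\W=2\Real\{\vl^H\mathbf H_{\Sig}\vv\},\qquad
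\mathbf H_{\Sig}=\E\,\boldsymbol\Psi(\z),\qquad
\boldsymbol\Psi(\z)=\frac{\Sig^{-1}\z\z^H\Sig^{-1}}{\z^H\Sig^{-1}\z}.
\]
The matrix $\mathbf H_{\Sig}$ is positive definite and continuous in $\Sig$, and $\mathbf H_\I=\I/N$.

\begin{lemma}\label{lem:mean}
(a) For $\W\in\cW$ and $|h|\le r_0$,
\[
|D_\W(h)-\vartheta_\W h|\le C\omega(|h|),\qquad D_\W(h)\ge c_1\Lambda(|h|)-C_1|h|,
\]
where $c_1,C_1>0$ do not depend on the law of the waveform.

(b) Let $\chi=1$ if $\nu\le1$, and $\chi=1-(k-1)/J$ if $\nu>1$. As $(\W,h)\to(\W_k,0)$,
\[
D_\W(h)=\vartheta_\W h+(\chi+o(1))\,\omega(|h|).
\]
\end{lemma}
\begin{proof}
Let $\varkappa$ be the condition number of $\Sig$. Apply \eqref{gG}, given $V$, with $\mathbf m=\sqrt V\vb$ and with the multiple $\mathbf G$ of $\Sig^{-1}$ that satisfies $\I\le\mathbf G\le\varkappa\I$. Compared with the case $\mathbf G=\I$, the determinant is multiplied by a factor in $[1,\varkappa^N]$ and the exponent by a factor in $[1,\varkappa]$. Hence
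\begin{equation}\label{Eq}
\varkappa^{-N}\Lambda(\|\vb\|)\le\E q\le\varkappa\,\Lambda(\|\vb\|).
\end{equation}
Concavity of $g$ gives $\Lambda(\|\vb\|)\ge\Lambda(|h|)/4$. Together with $|\rho|\le C|h|$, this proves the second inequality of (a).

Next, $\rho=\Tr\{\Del\boldsymbol\Psi(\z-\vb)\}+O(\|\Del\|^2)$ uniformly in $\z$. The function $\boldsymbol\Psi$ is smooth away from $\mathbf 0$ and homogeneous of degree zero, so $\|\boldsymbol\Psi(\z-\vb)-\boldsymbol\Psi(\z)\|\le C\min(1,|h|/\|\z\|)$. By \eqref{second}, this bound has mean $O(\omega(|h|)^{1/2})$. Since $h^2\le C\omega(|h|)$, we get
\[
\E\rho=\vartheta_\W h-w_{11}h^2\,\vv^H\mathbf H_{\Sig}\vv+O\big((\|\vl\|+|h|)\,\omega(|h|)\big).
\]
The remaining claims follow from this, \eqref{Eq} and \eqref{Lambda}.
\end{proof}

\subsection{Fluctuations of the criterion}
Write $\G f=\sum_{t\le T}(f(\x_t)-\E f)$. We use envelopes and peeling in the manner of \cite{KP}, with the following standard bounds. Suppose a class of functions with envelope $F$ can be covered by $(A/\epsilon)^A$ balls of $L_2(Q)$ of radius $\epsilon\|F\|_{L_2(Q)}$, for all $\epsilon\le1$ and all finitely supported probabilities $Q$. Then, for $j\ge2$ and any smaller envelope $\bar F\le F$,
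\begin{align}
\E\sup_f|\G f|^j&\le C_{A,j}\big[(T\,\E F^2)^{j/2}+T\,\E F^j\big],\label{max1}\\
\E\sup_f|\G f|&\le C_A\,(T\,\E F^2)^{1/4}(T\,\E\bar F^2)^{1/4}.\label{max2}
\end{align}
Both follow from \cite[Th.~2.14.1]{VW}, since the entropy integral up to $\epsilon$ is $O(\sqrt\epsilon)$. One adds Rosenthal's inequality for \eqref{max1} and H\"older's inequality for \eqref{max2}.

We shall compare $m_{\W,h}$ with
\[
m^0_h=\log\big(\|\z-h\vv\|^2/\|\z\|^2\big).
\]
Both have the form $\log(Q_1/Q_2)$ with Hermitian forms $Q_1,Q_2$ in $\x$. Their subgraphs $\{(\x,y):e^yQ_2(\x)-Q_1(\x)<0\}$ are negativity sets of a finite-dimensional space of functions. The covering condition therefore holds for any envelope, with $A$ depending only on $M$ \cite[Sec.~2.6]{VW}. It passes to differences of two classes, with the sum of their envelopes.

\begin{lemma}\label{lem:fluct}
(a) The mean $D_\W(h)$ is jointly continuous. For $j\ge2$ and $r\ge r_p$,
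\[
\E\sup_{\W\in\cW,\,|h|\le r}|\G m_{\W,h}|^j\le C_j\,(T\omega(r))^{j/2}.
\]
(b) For all $k,K>0$,
\[
\lim_{\eta\to0}\limsup_{T\to\infty}\ \E\sup_{\|\W-\W_k\|\le\eta,\ |h|\le Kr_p}|\G(m_{\W,h}-m_h^0)|=0 .
\]
\end{lemma}
\begin{proof}
Let $F_r=\sup_{\W\in\cW,|h|\le r}|m_{\W,h}|$. By dominated convergence and \eqref{max1}, part (a) follows from
\begin{equation}\label{env}
\E F_r^j\le C_j\,\omega(r)\qquad(r>0,\ j\ge2).
\end{equation}

First let $r\le r_0$, and put $\delta=\min_{|h|\le r}\|\z-\vb(h)\|/r$. For $\epsilon\le4$, the set $\{\delta\le\epsilon\}$ is covered by $C/\epsilon$ balls of radius $2\epsilon r$. Given $V$, the density of $\z$ is at most $(V/\pi)^N$. The conditional probability of that set is thus at most $\min(1,C\epsilon^{2N-1}(r^2V)^N)\le C\min(1,\epsilon r^2V)$. By \eqref{second} and \eqref{potter},
\begin{equation}\label{tube}
\Pr[\delta\le\epsilon]\le C\epsilon^{\bn/2}\omega(r).
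\end{equation}
On $\{\|\z\|<4r\}$, \eqref{split} gives $F_r\le C+2\log(6/\delta)$, and $\delta<4$ there. On the complement, $F_r\le Cr+Cr/\|\z\|$. Hence \eqref{tube} and \eqref{second} imply \eqref{env}. The same argument applies to the envelope of $m_h^0$.

For $r>r_0$ it suffices to show that the envelope over all of $\Phi$ has finite moments. It is at most $C+2\log(1/\delta')$, where $\delta'=\min_\phi t_\I(\x,\phi)^{1/2}/\|\x\|$. If $\delta'\le\epsilon$ and $\|\x\|^2\le\tau/\epsilon$, then $t_\I(\x,\phi)/\tau\le4\epsilon$ at one of $C/\epsilon$ fixed grid points. Given $(\sigma,\tau)$, each of these events has probability at most $C\epsilon^N$. Since $\|\x\|^2/\tau=V+\|\w\|^2$, we obtain $\Pr[\delta'\le\epsilon]\le C\epsilon^{N-1}+C\epsilon^{\bn}$. This completes the proof of \eqref{env}.

For (b), put $r=Kr_p$ and fix $\epsilon\in(0,1)$. On $\{\delta>\epsilon\}$, and for small $r$, we pass from $m_{\W,h}$ to $m_h^0$ in three steps:
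\begin{itemize}
\item dropping $\rho$ costs at most $C(\eta+r)r$;
\item replacing $\Sig$ by $\I$ in $q$ costs at most $C\eta\min(1,r/\|\z\|)$, because $\log(\z^H\Sig^{-1}\z/\|\z\|^2)$ is $O(\eta)$ and has gradient $O(\eta/\|\z\|)$;
\item replacing $\vb$ by $h\vv$ costs at most $Cr^2/\|\z-\vb\|\le C(r/\epsilon)\min(1,r/\|\z\|)$.
\end{itemize}
On $\{\delta\le\epsilon\}$ we use the Cauchy--Schwarz inequality, with \eqref{tube} and with \eqref{env} for $j=4$. The supremum $\bar F$ of the differences therefore satisfies
\[
\E\bar F^2\le\big[C_\epsilon(\eta+r)^2+C\epsilon^{\bn/4}\big]\omega(r).
\]
Since $T\omega(r)$ is bounded, \eqref{max2} proves (b) on letting $T\to\infty$, $\eta\to0$ and $\epsilon\to0$, in this order.
\end{proof}

\subsection{Limit of the criterion}
Let $Z_T(u)=\G m^0_{r_pu}+T\omega(r_p|u|)$. For $\nu<1$, let $\{\vz_i\}$ be an isotropic Poisson process in $\mathbb C^N$ with $\Gamma(N-\nu)A^{2\nu}/\Gamma(N)$ points on average in the centered ball of radius $A$, and put
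\[
Z(u)=\lim_{A\to\infty}\sum_{\|\vz_i\|\le A}\log\frac{\|\vz_i-u\vv\|^2}{\|\vz_i\|^2}.
\]
For $\nu\ge1$, let $\xi'$ be a real standard normal variable and put
\[
Z(u)=\frac{u^2-2\varsigma\xi'u}N,\qquad
\varsigma^2=\frac N{2(N-1)}\times\begin{cases}1&\nu=1\\ 1+1/J&\nu>1.\end{cases}
\]

\begin{lemma}\label{lem:limit}
$Z_T$ converges in law to $Z$ for locally uniform convergence. The paths of $Z$ are $C^1$, and the law of $Z'(0)$ has no atom. For each real $x$, the function $Z(u)+xu$ has almost surely at most one global minimizer.
\end{lemma}
\begin{proof}
Fix $K\ge1$ and let $|u|\le K$.

Suppose $\nu\ge1$. Put $r=Kr_p$ and $\dot m=-2\Real\{\vv^H\z\}\|\z\|^{-2}\mathbf 1\{\|\z\|\ge r_p\}$. For $|h|\le r$, the difference $|m_h^0-h\dot m|$ is at most $Cr^2/\|\z\|^2$ if $\|\z\|\ge4r$. Otherwise it is at most $2K$ plus the envelope of $m_h^0$. By \eqref{fourth}, \eqref{env} and Cauchy--Schwarz, its supremum has second moment $o(\omega(r))$. The one-dimensional class $\{h\dot m\}$ also satisfies the covering condition, so \eqref{max2} gives, uniformly in $u$,
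\begin{equation}\label{linear}
Z_T(u)=\frac{u^2}N+u\,r_p\sum_t\dot m(\z_t)+o_P(1).
\end{equation}
The summands are centered. Their total variance is $\frac2NTr_p^2\,\E[\|\z\|^{-2};\|\z\|\ge r_p]$, which tends to $4\varsigma^2/N^2$ by \eqref{tails} or by the value of $\E\|\z\|^{-2}$. Lyapunov's condition is \eqref{fourth}. This proves convergence, and the other claims are clear.

Suppose $\nu<1$. By \eqref{Lambda}, $Z_T(u)=\sum_tm^0_{r_pu}(\z_t)+o(1)$. By \eqref{tails} and isotropy, the point process $\{\z_t/r_p\}$ converges to $\{\vz_i\}$. Almost surely no $\vz_i$ lies on the real line spanned by $\vv$. Hence the sum over the points of norm at most $A$ converges in law, uniformly in $u$. A point $\vz$ of norm larger than $A\ge2K$ contributes
\[
-2u\Real\{\vv^H\vz\}/\|\vz\|^2+O(K^2/\|\vz\|^2).
\]
The linear terms are centered. Their total variance and the total mean of the remainder bounds are $O(A^{2\nu-2})$, uniformly in $T$ and also for the Poisson process. Letting $A\to\infty$ proves convergence. In the series for $Z$, the linear terms form an $L_2$-bounded martingale in $A$, and the remainders and their derivatives are absolutely summable. So $Z$ exists and is $C^1$. Conditioning on everything except the direction of the point nearest to the origin shows that $Z'(0)$ has no atom.

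It remains to prove uniqueness. Let $I_1<I_2$ be disjoint compact intervals in $[-K,K]$ with rational endpoints. Call a \emph{tie} the event that $Z(u)+xu$ has the same minimum on both. Add to the process one point $\vz=p\vv+\vz'$, where $p=\Real\{\vv^H\vz\}$, in the cone $\mathcal C=\{p>K+\|\vz'\|\}$. In this cone,
\[
\partial_p\partial_u\log\big((p-u)^2+\|\vz'\|^2\big)
=\frac{2\big((p-u)^2-\|\vz'\|^2\big)}{\big((p-u)^2+\|\vz'\|^2\big)^2}>0 .
\]
The minimum on $I_2$ minus the minimum on $I_1$ is therefore strictly increasing in $p$. Thus the points of $\mathcal C$ whose addition gives a tie form a null set. Mecke's formula for a Poisson process $\Pi$ of intensity $\mu$ states that $\E\sum_{\vz\in\Pi}f(\vz,\Pi)=\int\E f(\vz,\Pi\cup\{\vz\})\,\mu(d\vz)$ for $f\ge0$ \cite[Th.~4.1]{LP}. It gives $\E[\#(\Pi\cap\mathcal C)\mathbf 1_{\rm tie}]=0$. The cone has infinite mass, so it almost surely contains points, and ties have probability zero. There are countably many pairs $I_1,I_2$, which concludes the proof.
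\end{proof}

Let us call $\W_k$ \emph{admissible} if $\chi>0$ and $D_{\W_k}(h)>0$ for all $h\neq0$. By \eqref{DI}, $\W_1=\I$ is admissible. The next lemma allows the whitening matrix to depend on the primary data.

\begin{lemma}\label{lem:master}
(a) Given $\cW$ and $c_0>0$, there is a random variable $\Xi$, each of whose moments is bounded in $T$, such that for every $\W\in\cW$ the estimate $\hat h=\hat h(\W)$ satisfies
\[
|\hat h|\le\Xi r_p\qquad\text{or}\qquad D_\W(\hat h)<c_0\,\omega(|\hat h|).
\]
(b) Let $\W_k$ be admissible. There are a neighborhood $\cW$ of $\W_k$, a variable $\Xi$ as above and an exponent $n_0$ such that, for all $\W\in\cW$ and $r>0$,
\[
|\hat h(\W)|\le\begin{cases}\Xi r_p&\nu\le1/2\\
\Xi r_p+Cr\big(1+r|\vartheta_\W|/\omega(r)\big)^{n_0}&\nu>1/2.\end{cases}
\]
(c) If $\hat\W\to\W_k$ in probability then, locally uniformly in $u$,
\begin{equation}\label{master}
\sum_tm_{\hat\W,r_pu}(\x_t)=Z_T(u)-(1-\chi)\frac{u^2}N+Tr_p\vartheta_{\hat\W}\,u+o_P(1).
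\end{equation}
\end{lemma}
\begin{proof}
Let $\Xi$ be the supremum of $|h|/r_p$ over those $h$ for which $\sup_{\cW}|\G m_{\W,h}|\ge c_0T\omega(|h|)$. The alternative in (a) holds because $\G m_{\W,\hat h}+TD_\W(\hat h)\le0$. For $x\ge1$, apply Lemma \ref{lem:fluct}(a) on each shell $2^ixr_p<|h|\le2^{i+1}xr_p$. With \eqref{potter}, this gives for every $j\ge2$
\[
\Pr[\Xi>x]\le C_j\sum_{i\ge0}\big(T\omega(2^ixr_p)\big)^{-j/2}\le C_j\,x^{-j\bn/2}.
\]

For (b), if $\cW$ and $c_0$ are small enough then $D_\W(h)\ge2c_0\omega(|h|)-|\vartheta_\W h|$ for all $h$. This follows from Lemma \ref{lem:mean}(b) near $h=0$, and from continuity and compactness elsewhere. The second alternative in (a) then implies $c_0\omega(|\hat h|)<|\vartheta_\W\hat h|$. If $\nu\le1/2$, this is impossible for small $\cW$, since $\omega(r)\ge cr$ on bounded sets and $\vartheta_{\W_k}=0$. If $\nu>1/2$, choose $1<\theta<2\bn$. When $|\hat h|=xr$ with $x\ge1$, \eqref{potter} gives $x^{\theta-1}\le Cr|\vartheta_\W|/\omega(r)$, which is the claim with $n_0=1/(\theta-1)$.

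Part (c) is the sum of Lemma \ref{lem:mean}(b) and Lemma \ref{lem:fluct}(b).
\end{proof}

We shall pass from criteria to minimizers in the usual way. Suppose that rescaled criteria converge in law, locally uniformly, and that their minimizers are tight. Along a subsequence the pair converges, and by Skorokhod's representation the limit point is a global minimizer of the limit process. If that process has at most one such point, it thus has exactly one, and the minimizers converge to it jointly with the criteria.

\section{Application to adaptive DoA estimation}\label{sec:appl}
Let $\xi$ be a real standard normal variable independent of $Z$. For $\lambda\ge0$, put
\[
U_\lambda=\arg\min_{u\in\mathbb R}\big\{Z(u)+2\lambda\xi u/N\big\}.
\]
Existence of this minimizer will follow from the argument just given. Since $Z'(U_\lambda)=-2\lambda\xi/N$, Lemma \ref{lem:limit} shows that, almost surely,
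\begin{equation}\label{distinct}
U_\lambda\ne0\quad(\lambda\ge0),\qquad U_\lambda\ne U_0\quad(\lambda>0).
\end{equation}

\subsection{Whitening with a fixed matrix}
The value $\nu=1/2$ already appears when $\W$ is not random.

\begin{prop}\label{prop:fixed}
(i) For every $\nu>0$, $\hat h(\R)/r_p\to U_0$ in law and with all moments. In particular $\MSE(\R)\sim r_p^2\,\E U_0^2$, with $0<\E U_0^2<\infty$.

(ii) Let $\nu\le1/2$. Then $\MSE(\W)=O(T_p^{-1/\nu})$ for all $\W$ in a neighborhood of $\R$. The same holds for any given positive definite $\W$, once the waveform is scaled so that the SNR exceeds a finite threshold, which depends on $\W$ but not on $T_p$.

(iii) Let $\nu>1/2$. For Lebesgue-almost every $\W$, the estimator $\hat\phi(\W)$ is inconsistent at every SNR.
\end{prop}
\begin{proof}
Part (i) follows from Lemmas \ref{lem:limit} and \ref{lem:master}, with $k=1$, $r=r_p$ and $\vartheta_\I=0$. The first claim of (ii) is Lemma \ref{lem:master}(b).

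For the second claim, replace $\sigma$ by $A\sigma$. Given $(\sigma,\tau)$, we have $V\ge A^2|\sigma|^2/\tau$ with probability at least $1/2$. Also $\Pr[|\sigma|^2/\tau>y]\ge c\min(1,y^{-1/2})$, because $\nu\le1/2$. Hence
\[
\Lambda(r)\ge g(1)\Pr[r^2V>1]\ge c\min(1,Ar),
\]
with $c$ independent of $A$. By Lemma \ref{lem:mean}(a), there is $r_1>0$ such that $D_\W(h)\ge c_1\Lambda(|h|)/2$ for $|h|\le r_1$ and all large $A$. On $|h|\ge r_1$ we have $D_\W\ge D_\I-C$ with $C$ depending only on $\W$, and this tends to infinity uniformly as $A\to\infty$, by \eqref{DI}. For each large $A$ we thus have $D_\W(h)\ge c_0\omega(|h|)$ for all $h$, and Lemma \ref{lem:master}(a) applies.

For (iii), Lemma \ref{lem:mean}(a) gives $D_\W'(0)=\vartheta_\W$. This slope does not depend on the SNR, and for each $\Sig$ it vanishes only on a real hyperplane of vectors $\vl$. When it is not zero, $D_\W$ takes negative values. By Lemma \ref{lem:fluct}(a), $T_p^{-1}\sum_t m_{\W,h}(\x_t)$ converges uniformly to $D_\W(h)$. So $\hat h(\W)$ stays away from $0$ with probability tending to one.
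\end{proof}

\subsection{Whitening with secondary data}
Let $\hat\R_y$ be Tyler's estimator \cite{Tyler}, to which the approximate likelihood equation of \cite{ABJ} essentially reduces. For $T_s>M$ it is almost surely the unique minimizer of $\sum_t\log(\y_t^H\W^{-1}\y_t)$ subject to $\det\W=1$, and it is affine equivariant up to scale. When $\R=\I$, the entries of $\sqrt{T_s}\,\hat\R_y$ below the diagonal converge to independent $\CN(0,(M+1)/M)$ variables \cite{Pascal,Ollila}. Consequently,
\begin{equation}\label{clt}
\sqrt{T_s}\,\vartheta_{\hat\R_y}\to2\gamma\xi/N\ \text{ in law},\qquad\gamma^2=\frac{M+1}{2M}.
\end{equation}
We also need the bound
\begin{equation}\label{conc}
\Pr[\|\hat\R_y-\I\|>\epsilon]\le Ce^{-cT_s\epsilon^2}\qquad(0<\epsilon\le1).
\end{equation}
Bounds of this kind are known \cite{SW}, and in fixed dimension the argument is short. For a traceless Hermitian $\mathbf A$ of unit spectral norm, put
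\[
f_{\mathbf A}(x)=\frac1{T_s}\sum_t\log\frac{\y_t^He^{x\mathbf A}\y_t}{\|\y_t\|^2}.
\]
Its second derivative is an average of variances of the eigenvalues of $\mathbf A$ under exponentially tilted weights. Hence $f_{\mathbf A}''(x)\ge e^{-2x}f_{\mathbf A}''(0)\ge0$ for $x\ge0$. Now $f_{\mathbf A}'(0)$ and $f_{\mathbf A}''(0)$ are linear and quadratic in $\mathbf A$, with coefficients that are averages of bounded i.i.d.\ variables. Their means are $0$ and $\Tr\mathbf A^2/(M+1)$. By Hoeffding's inequality, $f'_{\mathbf A}(\epsilon)>0$ for all $\mathbf A$, outside an event of probability $Ce^{-cT_s\epsilon^2}$. By convexity the minimizer then satisfies $\|\log\hat\R_y\|<\epsilon$, which gives \eqref{conc} in either normalization.

For $\nu>1/2$, define the critical training size and the scale of the training error by
\[
T^*=T_p^2r_p^2=\begin{cases}J^{-1/\nu}T_p^{2-1/\nu}\\ T_p/(J\log T_p)\\ T_p/J\end{cases}
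\quad
r_s=\begin{cases}\big(\gamma/(N\nu\kappa J\sqrt{T_s})\big)^{1/(2\nu-1)}&\nu<1\\
\gamma/(J\sqrt{T_s}\log T_s)&\nu=1\\ \gamma/(J\sqrt{T_s})&\nu>1.\end{cases}
\]
They satisfy
\begin{equation}\label{scales}
\frac{\omega(r_s)}{r_s}\sim\frac{\gamma}{N\bn\sqrt{T_s}},\qquad\frac{\omega(r_p)}{r_p}\asymp\frac1{\sqrt{T^*}}.
\end{equation}
We can now state the main result.

\begin{prop}\label{prop:main}
Let $T_p,T_s\to\infty$ in any manner.

(i) If $\nu>1/2$, then $\MSE(\hat\R_y)\asymp r_p^2+r_s^2$, and $\hat\R_y$ is lossless if and only if $T_s/T^*\to\infty$. More precisely, in law and with all moments,
\begin{align}
\hat h(\hat\R_y)/r_p&\to U_\lambda&&\text{if }\gamma\sqrt{T^*/T_s}\to\lambda\in[0,\infty),\label{lim1}\\
\hat h(\hat\R_y)/r_s&\to\sgn(\xi)\,|\xi|^{1/(2\bn-1)}&&\text{if }T_s/T^*\to0.\label{lim2}
\end{align}

(ii) If $\nu\le1/2$, then $\hat h(\hat\R_y)-\hat h(\R)=o_P(r_p)$, however slowly $T_s$ grows, and
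\[
\MSE(\hat\R_y)\le C\big(T_p^{-1/\nu}+e^{-cT_s}\big).
\]
There is a constant $C_2$ such that $\hat\R_y$ is lossless whenever $T_s\ge C_2\log T_p$.
\end{prop}
\begin{proof}
Let $\cW$ be the neighborhood of $\I$ given by Lemma \ref{lem:master}(b). By \eqref{conc}, $\Pr[\hat\R_y\notin\cW]\le Ce^{-cT_s}$, and all moments of $\sqrt{T_s}\,\vartheta_{\hat\R_y}\mathbf 1\{\hat\R_y\in\cW\}$ are bounded. Recall that $\hat h$ is bounded, since $\Phi$ is compact.

(i) Lemma \ref{lem:master}(b) with $r=r_s$, together with \eqref{scales}, gives
\begin{equation}\label{moments}
\E|\hat h(\hat\R_y)|^j\le C_j(r_p^j+r_s^j)\qquad\text{for all }j .
\end{equation}

In the regime of \eqref{lim1}, $r_s=O(r_p)$ by \eqref{scales} and \eqref{potter}. By \eqref{clt} and independence of the two data sets, $(Z_{T_p},T_pr_p\vartheta_{\hat\R_y})$ converges in law to $(Z,2\lambda\xi/N)$. Therefore \eqref{master} and \eqref{moments} give
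\[
\big(\hat h(\hat\R_y),\hat h(\R)\big)/r_p\to(U_\lambda,U_0)
\]
in law and with all moments. By \eqref{distinct}, $\hat\R_y$ is lossless in this regime exactly when $\lambda=0$.

In the regime of \eqref{lim2}, the same two relations give $r_s/r_p\to\infty$, so $T_p\omega(r_s)\to\infty$. Divide the criterion at $h=r_su$ by $T_p\omega(r_s)$. Its centered part tends to zero locally uniformly, by Lemma \ref{lem:fluct}(a). By Lemma \ref{lem:mean}(b), \eqref{clt} and \eqref{scales}, what remains converges in law to
\[
|u|^{2\bn}+2\bn\,\xi u .
\]
The unique minimizer is $-\sgn(\xi)|\xi|^{1/(2\bn-1)}$. With \eqref{moments} and the symmetry of $\xi$, this proves \eqref{lim2}. In this regime $\MSE(\hat\R_y)/\MSE(\R)\to\infty$.

Every sequence $(T_p,T_s)$ has a subsequence in one of the two regimes, and all limits are nonzero. The order of the MSE and the criterion for losslessness follow.

(ii) Here $T_pr_p$ is bounded and $\vartheta_{\hat\R_y}\to0$ in probability, so the linear term in \eqref{master} disappears. Lemma \ref{lem:master}(b) gives tightness, whence $(\hat h(\hat\R_y),\hat h(\R))/r_p\to(U_0,U_0)$ in law. It also gives $\E|\hat h(\hat\R_y)|^j\le C_j(r_p^j+e^{-cT_s})$. If $T_s\ge C_2\log T_p$ with $C_2$ large, the fourth moment of $\hat h(\hat\R_y)/r_p$ is bounded, and losslessness follows.
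\end{proof}

One may ask whether these requirements are a defect of Tyler's estimator. The next result shows that they are not.

\begin{prop}\label{prop:converse}
Let $\tilde\R$ be any positive definite estimator computed from the secondary data alone that is consistent, up to scale, for every $\R$. Let $T_p,T_s\to\infty$.

(i) For every $\nu$, $\MSE(\tilde\R)\ge ce^{-CT_s}$. In particular, there is $c_2>0$ such that $\MSE(\tilde\R)/\MSE(\R)\to\infty$ whenever $T_s\le c_2\log T_p$.

(ii) Let $\nu>1/2$ and $T_s/T^*\to0$. There are matrices $\R'=\R+O(T_s^{-1/2})$ such that the larger of the two values of $\MSE(\tilde\R)$, under $\R$ and under $\R'$, is at least $c\,r_s^2$.
\end{prop}
\begin{proof}
Revealing the textures can only increase the Kullback--Leibler divergence $\mathrm{KL}$. Hence the divergence between two laws of the secondary data is at most $T_s$ times that between the corresponding Gaussian laws.

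(i) Fix $\phi_1\ne\phi_0$, with parameter $h_1$, and let $\va_\perp\neq\mathbf 0$ consist of the last $N$ entries of $\va(\phi_1)$. We have $t_{\W_k}(\x,\phi_0)=\|\x_\perp\|^2$. As $k\to\infty$, $t_{\W_k}(\x,\phi_1)$ decreases to the squared distance from $\x_\perp$ to $\mathbb C\va_\perp$. By monotone convergence we can fix $k$ with $D_{\W_k}(h_1)<0$.

By Lemma \ref{lem:fluct}(a), there are $\epsilon>0$ and a neighborhood $\cW'$ of $\W_k$ such that, with probability tending to one, $|\hat h(\W)|>\epsilon$ for all $\W\in\cW'$. Let $P$ and $Q$ be the laws of the secondary data under $\I$ and $\W_k$, and let $E=\{\tilde\R\in\cW'\}$. By consistency, $Q(E)\to1$. The inequality
\[
Q(E)\log\frac1{P(E)}\le\mathrm{KL}(Q\|P)+\log2
\]
then gives $P(E)\ge e^{-CT_s}$. The two data sets are independent, so (i) follows.

(ii) Put
\[
\epsilon=T_s^{-1/2},\qquad\mathbf L=\begin{bmatrix}1&\epsilon\vv^H\\ \mathbf 0&\I_N\end{bmatrix},\qquad\R'=\mathbf L\mathbf L^H .
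\]
The law $P'$ of the secondary data under $\R'$ satisfies $\mathrm{KL}(P'\|P)\le T_s\epsilon^2=1$. By Pinsker's inequality, its total variation distance from $P$ is at most $2^{-1/2}$.

Under $\R'$ we return to white noise by applying $\mathbf L^{-1}$. This leaves $\sigma$, $d$, $\vv$ and $\Sig$ unchanged, and replaces $\vl$ by $\vl-\epsilon\Sig\vv$. The constants in Lemmas \ref{lem:mean}(a) and \ref{lem:fluct}(a) remain bounded, because $\mathbf L^{-1}\va\to\va$ in $C^2$. For $\W$ in a small neighborhood of $\I$, the slopes under the two hypotheses differ by $2\epsilon\Real\{\vv^H\Sig\mathbf H_{\Sig}\vv\}\ge\epsilon/N$. One of them thus has modulus at least $\epsilon/(2N)$.

Under $P$, $\tilde\R$ lies in that neighborhood with probability tending to one. Since $1-2^{-1/2}>1/4$, under at least one hypothesis the following event has probability at least $1/8$: $\tilde\R$ lies in the neighborhood, and its slope $\vartheta$ for that hypothesis satisfies $|\vartheta|\ge\epsilon/(2N)$.

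On this event put $r=ar_s$. By \eqref{potter} and \eqref{scales}, we can fix $a>0$ so small that the remainder $C\omega(r)$ in Lemma \ref{lem:mean}(a) is at most $|\vartheta|r/8$. Then
\[
D(-r\sgn\vartheta)\le-\tfrac78|\vartheta|r,\qquad D(h)\ge-\tfrac58|\vartheta|r\quad(|h|\le r/2).
\]
The gap is at least $c\,\omega(r_s)$. By Lemma \ref{lem:fluct}(a), the centered criterion divided by $T_p$ is $o_P(\omega(r_s))$ on $|h|\le r_s$. Hence $|\hat h(\tilde\R)|>r/2$ with probability at least $1/8-o(1)$.
\end{proof}

\subsection{Whitening without secondary data}
For $\nu\le1$ the critical training size is $o(T_p)$. This suggests using the primary data themselves, through
\[
\hat\R_x=\frac1{T_p}\sum_{t=1}^{T_p}\x_t\x_t^H .
\]
The Gaussian criterion would be useless with this matrix, since $\sum_tt_{\hat\R_x}(\x_t,\phi)=NT_p$ for every $\phi$. The AML criterion, however, measures the geometric mean of the same residuals. There remains a difficulty. Once normalized, $\hat\R_x$ converges to $\W_k$ with $k=1+S/(\nu\beta)$, and we have just seen that $\W_k$ misleads the estimator when $k$ is too large. We show that this particular $k$ is never too large, provided
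\begin{equation}\label{laplace}
\E e^{-y|s|^2}\le\frac1{1+y\,\E|s|^2}\qquad\text{for all }y\ge0 .
\end{equation}
This holds with equality for circular Gaussian waveforms, which are those simulated in \cite{ABJ}. It also holds for all constant modulus waveforms.

\begin{prop}\label{prop:self}
Assume \eqref{laplace}. For every $\R$ and every SNR, $\hat\R_x$ is lossless if $\nu\le1$, and
\[
\lim_{T_p\to\infty}\frac{\MSE(\hat\R_x)}{\MSE(\R)}=\begin{cases}1&\nu\le1\\[1mm] \dfrac{\nu(M+\nu-2)}{M-1}&\nu>1.\end{cases}
\]
Without \eqref{laplace}, the same holds when $\Phi$ is a sufficiently small fixed interval around $\phi_0$.
\end{prop}
\begin{proof}
Let $k=1+S/(\nu\beta)$. We first check that $\W_k$ is admissible. We have $\chi=1$ for $\nu\le1$ and $\chi=1/\nu$ for $\nu>1$. By Lemma \ref{lem:mean}(b), $D_{\W_k}(h)>0$ for small $h\ne0$, which settles the case of a small interval.

Assume now \eqref{laplace}, and let $\phi\ne\phi_0$. The orthogonal complement of $\W_k^{-1/2}\va(\phi)$ has an orthonormal basis in which $N-1$ vectors have zero first entry. The first entry of the last vector has squared modulus $\alpha\in(0,1]$. Put $\alpha'=1-\alpha+\alpha/k$. Given $(\sigma,\tau)$, the residual $t_{\W_k}(\x,\phi)$ is then distributed as
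\[
\tau Q+\big|\sqrt{\alpha/k}\,\sigma+\sqrt{\alpha'\tau}\,n\big|^2,
\]
where $Q$ is Gamma distributed with shape $N-1$ and unit scale, and $n\sim\CN(0,1)$ is independent of $Q$.

Given $\tau$, the Laplace transform of this variable involves the waveform only through a factor $\E e^{-y|\sigma|^2}$ with $y\ge0$. By \eqref{laplace} and \eqref{frullani}, its expected logarithm is at least what it would be for $\sigma\sim\CN(0,S)$. With an independent unit exponential variable $Q'$, we obtain
\[
D_{\W_k}(h)\ge\E\log\frac{Q+\big(\alpha'+\alpha S/(k\tau)\big)Q'}{Q+Q'} .
\]
For $A,B>0$, the function $\tau\mapsto\log(A+B/\tau)$ is strictly convex. At $\tau=\E\tau=\nu\beta$ we have $\alpha'+\alpha S/(k\tau)=1$. Jensen's inequality therefore gives $D_{\W_k}(h)>0$, and $\W_k$ is admissible.

By Rosenthal's inequality, $\E\|\hat\R_x-\nu\beta\W_k\|^j=O(T_p^{-j/2})$ for all $j$. Thus the normalized matrix leaves a given neighborhood of $\W_k$ with probability smaller than any power of $T_p^{-1}$. Inside that neighborhood, $\sqrt{T_p}\,\vartheta_{\hat\R_x}$ has bounded moments. Since $\sqrt{T_p}\,r_p$ is bounded, Lemma \ref{lem:master}(b) with $r=r_p$ shows that all moments of $\hat h(\hat\R_x)/r_p$ are bounded.

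If $\nu\le1$, then $\sqrt{T_p}\,r_p\to0$, so the right-hand side of \eqref{master} is $Z_{T_p}(u)+o_P(1)$. Hence $(\hat h(\hat\R_x),\hat h(\R))/r_p\to(U_0,U_0)$ with all moments, which proves losslessness.

If $\nu>1$, we have
\[
T_pr_p\vartheta_{\hat\R_x}=\frac{2r_p}{N\nu\beta}\sum_t\Real\{\vv^H\x_{\perp,t}\,\bar x_{\parallel,t}\}+o_P(1).
\]
The truncation in \eqref{linear} can be removed, because $T_p\Pr[\|\z\|<r_p]\to0$. So \eqref{master} becomes $u^2/(N\nu)-u\,r_p\sum_tY_t+o_P(1)$, where the $Y_t$ are independent copies of
\[
Y=2\Real\{\vv^H\x_\perp\bar x_\parallel\}\Big(\frac1{\|\x_\perp\|^2}-\frac1{N\nu\beta}\Big).
\]
The direction of $\x_\perp$ is uniform and independent of $(x_\parallel,\|\x_\perp\|)$, so $\E Y=0$. We have $\E|x_\parallel|^2=k\nu\beta$ and $\E|x_\parallel|^2\|\x_\perp\|^2=N(\nu\beta)^2(k+1/\nu)$. Using also $k-1/\nu=(1+J)(\nu-1)/\nu$, we find
\[
\E Y^2=\frac2N\Big[\frac{1+J}{N-1}-\frac{2k}N+\frac{k+1/\nu}N\Big]
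=\frac{2(1+J)}{N(N-1)}\cdot\frac{N+\nu-1}{N\nu}.
\]
Therefore $\hat h(\hat\R_x)/r_p$ is asymptotically centered normal, with variance
\[
\frac{N^2\nu^2}{4J}\,\E Y^2=\varsigma^2\,\frac{\nu(N+\nu-1)}N .
\]
Since $\E U_0^2=\varsigma^2$ and the moments converge, the result follows.
\end{proof}

Under \eqref{laplace}, \emph{the primary data can thus replace the secondary data without loss if and only if the FIM is unbounded}. The resulting estimator requires no knowledge of $\R$, $\nu$, $\beta$ or the SNR. It also shows that Proposition \ref{prop:converse} limits whitening by secondary data, and not the estimation problem itself. For $1/2<\nu\le1$ and $T_s=o(T^*)$, it is better, by an unbounded factor, to discard the secondary data than to whiten with $\hat\R_y$.

\section{Numerical values}\label{sec:num}
The values below are evaluations of the limits proved above. No simulations were run. For $\nu\ge1$ we have $U_\lambda=\varsigma\xi'-\lambda\xi$. Hence, for $\nu>1$ and a fixed ratio $T_p/T_s$,
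\[
\frac{\MSE(\hat\R_y)}{\MSE(\R)}\to1+\varrho\,\frac{T_p}{T_s},\qquad
\varrho=\frac{(M+1)(M-2)}{M(M-1)(1+J)} .
\]
The setting of \cite{ABJ} has $M=16$, $\beta=1/\nu$ and an SNR of $3$~dB, which we take as $S=2$. It gives the following values.

\begin{center}
\begin{tabular}{l|cccc}
$\nu$ & $10$ & $2$ & $1.5$ & $1.1$\\ \hline
$\varrho$ & $0.31$ & $0.20$ & $0.14$ & $0.04$\\
loss without secondary data (dB) & $12.0$ & $3.3$ & $1.9$ & $0.4$
\end{tabular}
\end{center}

Both penalties vanish as $\nu$ decreases to $1$, in agreement with the trend seen in the simulations of \cite{ABJ}. Below $1$, the exponents themselves change. For $\nu=0.9$, $0.75$ and $0.6$, the MSE due to training decays as $T_s^{-5/4}$, $T_s^{-2}$ and $T_s^{-5}$. The corresponding critical sizes are of order $T_p^{8/9}$, $T_p^{2/3}$ and $T_p^{1/3}$.

\section{Conclusions}\label{sec:concl}
We determined how much secondary data the AML direction finder needs in $K$-distributed noise. The requirement decreases as the estimator becomes faster. It is linear in $T_p$ when the FIM is bounded, of order $T_p^{2-1/\nu}$ for $1/2<\nu<1$, and logarithmic for $\nu\le1/2$, where a small fixed whitening error causes no asymptotic bias. When the FIM is unbounded, the primary sample covariance matrix is asymptotically as good as the true one for Gaussian and constant modulus waveforms. These results are asymptotic, for a fixed array and a single source with i.i.d.\ waveforms. They also assume purely $K$-distributed noise. A thermal noise floor smooths the cusp of the criterion \cite{ABJ,BAJ16}, and the resulting crossover is not treated here.

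\end{document}
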